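\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thm-restate}
\usepackage{multicol}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\join}{\operatorname{join}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\calA}{\mathcal A}
\newcommand{\calP}{\mathcal P}
\newcommand{\calQ}{\mathcal Q}

\title{Constrained Correlation Clustering Below Factor Two\\ via Vertex Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cao and Xu recently gave a randomized $(2+\varepsilon)$-approximation for constrained correlation clustering, running in time $(n/\varepsilon)^{O(\varepsilon^{-2})}$. We give a deterministic polynomial-time algorithm with ratio $2-\Omega(1/\sqrt{\log n})$. Up to the hidden constant, this is the best published ratio for vertex cover, which reduces to the problem.

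The result follows from a reduction in the opposite direction: a $(2-\delta)$-approximation for weighted vertex cover on the cannot-link graph yields a $(2-\Omega(\delta))$-approximation for the clustering problem. The reduction rounds the metric LP and adds cutting planes when the rounding fails. A local search first groups the vertices without regard to cannot-links. Repulsion and approximate vertex covers then split the groups into feasible clusters.

We also show that a hereditary class of cannot-link graphs allows a constant ratio below two exactly when vertex cover with polynomially bounded weights has such a ratio on that class.
\end{abstract}

\setcounter{tocdepth}{2}
\begin{multicols}{2}
\small
\tableofcontents
\end{multicols}

\section{Introduction}\label{sec:intro}

In correlation clustering~\cite{BBC}, every pair from a set $V$ of $n$ vertices is labeled positive or negative. We write $E^+$ and $E^-$ for the two classes of pairs, and $u\sim_{\calP}v$ if a partition $\calP$ has $u$ and $v$ in one block. A partition pays for each label that it contradicts:
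\[
 \cost(\calP)=|\{uv\in E^+:u\not\sim_{\calP}v\}|+|\{uv\in E^-:u\sim_{\calP}v\}|.
\]
An instance $I=(V,E^+,E^-,M,H)$ of \emph{constrained correlation clustering} also has a set $M$ of must-links and a set $H$ of cannot-links. Only partitions that join all pairs of $M$ and separate all pairs of $H$ are feasible, and $\OPT$ is the least cost of a feasible partition. We assume that one exists, which is easy to test.

The problem was introduced by van Zuylen and Williamson~\cite{vZW}, together with a deterministic $3$-approximation. Azizeddin, Kipouridis, and Varma~\cite{AKV} brought the ratio below $16/7$. Cao and Xu~\cite{CX} then reached expected ratio $2+\varepsilon$ in time $(n/\varepsilon)^{O(\varepsilon^{-2})}$, and left open how to remove the randomness and the term $\varepsilon$. We remove both, and go below two.

\begin{restatable}{theorem}{mainresult}\label{thm:main}
There are an absolute constant $c>0$ and a deterministic polynomial-time algorithm that, on every feasible instance of constrained correlation clustering, outputs a feasible partition of cost at most
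\[
 \Bigl(2-\frac{c}{\sqrt{\log(|H|+2)}}\Bigr)\OPT .
\]
In particular, its ratio is $2-\Omega(1/\sqrt{\log n})$.
\end{restatable}

To our knowledge this is new even for cluster deletion, the case $M=\varnothing$ and $H=E^-$, where the best ratio was $2$~\cite{VGW}. Vertex cover reduces to that case, so the Unique Games Conjecture rules out every constant ratio below two~\cite{Adr,AKV,CX}. The best published ratio for vertex cover itself is Karakostas's $2-\Theta(1/\sqrt{\log n})$~\cite{Kar}.

Theorem~\ref{thm:main} is a consequence of a general reduction. Call the connected components of $(V,M)$ \emph{units}. The \emph{conflict graph} $G_H$ has a node for each unit incident with a cannot-link, weighted by the size of the unit. Two nodes are adjacent if a cannot-link joins their units. An \emph{$\alpha$-cover oracle} takes an induced subgraph of $G_H$ and returns a vertex cover of at most $\alpha$ times the minimum weight.

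\begin{restatable}{theorem}{transferresult}\label{thm:transfer}
Let $\delta\in[0,1]$ and $\varepsilon\in(0,1]$. Given a feasible instance and a $(2-\delta)$-cover oracle, a deterministic algorithm finds a feasible partition of cost at most
\[
 \bigl(2-10^{-4}\delta+\varepsilon\bigr)\OPT
\]
using $2^{O(\varepsilon^{-2})}n^{O(1)}$ steps and oracle calls.
\end{restatable}

This running time is polynomial as long as $\varepsilon=\Omega(1/\sqrt{\log n})$. An oracle with $\delta=\Omega(1/\sqrt{\log n})$ is always available, so $\varepsilon$ can always be absorbed into the gain. Together with the known reduction from vertex cover, this shows that the two problems allow essentially the same saving over factor two.

\begin{restatable}{corollary}{equivalenceresult}\label{cor:equiv}
The following hold for deterministic polynomial-time algorithms.
\begin{enumerate}[label=(\roman*)]
\item Let $\delta(n)\in[0,1]$ be computable in time $n^{O(1)}$. Ratio $2-\delta(n)$ for unweighted vertex cover gives ratio $2-\delta(n)/20000$ for constrained correlation clustering. Conversely, ratio $2-\delta(n)$ for constrained correlation clustering gives ratio $2-\delta(n^3)+1/n$ for vertex cover.
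\item Let $\mathcal G$ be a graph class closed under induced subgraphs. The instances with $G_H\in\mathcal G$ admit a constant ratio below two if and only if vertex cover on $\mathcal G$, with positive integer weights written in unary, does.
\end{enumerate}
\end{restatable}

For example, a constant ratio below two is possible when the conflict graph is perfect, is planar, or has bounded degree.

\paragraph{Our techniques.}
Like Cao and Xu~\cite{CX}, we first form groups that may contain cannot-links and then repair each group. Both steps need to change. Their groups are sampled from an LP hierarchy, which is too large at accuracy $1/\sqrt{\log n}$. Their repair, called Repulsion, looks only at LP distances, and its analysis is tight on positive pairs at distance $1/2$.

\paragraph{Grouping by local search.}
We form the groups by a local search whose pair weights are computed from the current LP solution. The conditions for a local optimum add up to one linear inequality that every optimal partition satisfies. If the LP solution satisfies it too, the groups are as good as sampled ones. If not, we have a cutting plane. This step needs no preclustering, and it treats must-links directly.

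\paragraph{Repair with vertex covers.}
Inside a group, the oracle finds large feasible clusters among vertices at distance about $1/2$. However, it may break up sets of nearby vertices, and the loss can cancel the gain. We show that whenever this loss is large, a comparable amount is won by merging such sets in pairs, apart from a term charged to distant pairs.

\paragraph{Related work.}
Cohen-Addad et al.~\cite{CLP} introduced local search by cluster insertion, and analyzed it by summing over the optimal clusters. Garc\'ia-Soriano and Schohn~\cite{GS} implemented insertion deterministically in time $2^{\operatorname{poly}(1/\varepsilon)}n^{O(1)}$ by localizing a dense unknown set. They also observed that such a search can be run with weights derived from an LP solution. Section~\ref{sec:search} follows their plan, with a different localization that handles must-links, and with the exhaustive sampling of Arora, Karger, and Karpinski~\cite{AKK} in place of weak regularity. We need these changes to get the exponent $O(\varepsilon^{-2})$.

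The round-or-cut method was applied to correlation clustering in~\cite{CLLN}. Using an approximation algorithm to produce cuts goes back to Carr and Vempala~\cite{CV}. For the unconstrained problem, Azizeddin and Kipouridis~\cite{AK} also single out positive pairs at distance $1/2$, and treat them with a semidefinite program. With constraints, Kalavas et al.~\cite{KKV} obtain a constant ratio below two from a near-optimal solution of the constrained cluster LP. Such a solution can be found when the only constraints are cannot-links that form one clique~\cite{GS}; the resulting constant is better than ours in that case.

\section{Overview of techniques and main ideas}\label{sec:overview}

Here we state the guarantees of the two steps and explain how they fit together. Figure~\ref{fig:outline} shows one round of the algorithm. All numerical inputs are rational, and running times hide a factor polynomial in their encoding length.

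\subsection{Units, metrics, and cuts}

A vertex set is \emph{whole} if it is a union of units, and \emph{conflict-free} if it contains no cannot-link. A partition is feasible exactly when each block has both properties. The \emph{vector} of a partition $\calP$ has entries $x_{uv}=\ind[u\not\sim_{\calP}v]$.

A \emph{feasible metric} is a vector $x\in[0,1]^{\binom V2}$ that satisfies the triangle inequalities, is $0$ on $M$, and is $1$ on $H$. We put $x_{uu}=0$. In a feasible metric, $x_{uv}$ depends only on the units of $u$ and $v$. Its LP cost is
\[
 L(x)=\sum_{uv\in E^+}x_{uv}+\sum_{uv\in E^-}(1-x_{uv}).
\]
A \emph{cut} for $x$ is a linear inequality that fails for $x$ and holds for the vector of every optimal partition. Given $x$ with $L(x)\le\OPT$, we find either a cheap feasible partition or a cut. The ellipsoid method turns this into an algorithm.

\subsection{The inequality supplied by local search}

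\begin{restatable}{theorem}{searchresult}\label{thm:search}
Suppose that $\OPT\ge1$. Given $w\in[-1,1]^{\binom V2}$ and $\varepsilon\in(0,1]$, one can find in deterministic time $2^{O(\varepsilon^{-2})}n^{O(1)}$ a partition $\calP$ into whole sets such that the vector $x^*$ of every optimal partition satisfies
\begin{equation}\label{eq:search}
 \sum_{uv:\,u\sim_{\calP}v}w_{uv}(1+x^*_{uv})\le\sum_{uv}w_{uv}(1-x^*_{uv})+\varepsilon\OPT .
\end{equation}
\end{restatable}

The weights need not be related to the labels, and the blocks of $\calP$ need not be conflict-free. Suppose that placing $u$ and $v$ in one group will eventually cost $c_{uv}$. We take $w_{uv}$ proportional to $c_{uv}/(1+x_{uv})$. Unless~\eqref{eq:search} is a cut for $x$, the groups then cost at most $\sum_{uv}c_{uv}\kappa(x_{uv})$ plus a small error, where
\[
 \kappa(t)=\frac{1-t}{1+t}.
\]
This is the probability that a pair is joined in the set-based rounding of~\cite{CCLLNV,CLLN}, which Cao and Xu also use.

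\subsection{Repairing a group}

Fix a $(2-\delta)$-cover oracle. Put $\eta=1/2000$ and define $\psi\colon[0,1]\to[-1,1]$ by
\begin{equation}\label{eq:psi}
 \psi(t)=\begin{cases}
 1-\eta,&0\le t<1/12,\\
 \min\{1-13\eta,\ 3-6t+\eta\delta t\},&1/12\le t\le2/3,\\
 -1,&2/3<t\le1.
 \end{cases}
\end{equation}
Let $\join(\calQ)=\sum_{A\in\calQ}\binom{|A|}2$ count the pairs that a partition $\calQ$ joins. The repair ignores the labels and tries to keep this number large.

\begin{restatable}{theorem}{repairresult}\label{thm:repair}
Given a feasible metric $x$ and a nonempty whole set $D$, one can find, with polynomially many steps and oracle calls, either a cut for $x$ or a partition $\calQ$ of $D$ into whole conflict-free sets such that
\[
 (1-\eta)\join(\calQ)\ge\sum_{uv\in\binom D2}\psi(x_{uv}).
\]
\end{restatable}

\paragraph{Where the gain comes from.}
Combining the two theorems charges a positive pair at distance $t$ about $1-\kappa(t)\psi(t)$. This is close to $2t$ in two places. At $t=1/2$ it equals $1-\eta\delta/6$, and the saving comes from the oracle. Near $t=0$ we use a second partition, produced by Repulsion with a small radius, which charges nothing to very short positive pairs. The analysis gives that partition weight $\eta$. Negative pairs have slack at every distance, which is why the repair can ignore the labels.

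\begin{figure}[ht]
\centering
\begin{minipage}{.9\linewidth}
\hrule\medskip\small
Input: a vector $x$ proposed by the ellipsoid method, and a guess $T$ for $\OPT$.
\begin{enumerate}[1.,nosep]
\item If $x$ is not a feasible metric with $L(x)\le T$, return a violated constraint.
\item Compute pair weights from $x$, and form groups by Theorem~\ref{thm:search}.
\item If $x$ violates the resulting inequality, return that inequality.
\item Repair each group by Theorem~\ref{thm:repair}; if a cut is found, return it.
\item Partition $V$ a second time, by Repulsion with radius $1/6$.
\item Return the cheaper of the partitions from Steps 4 and 5.
\end{enumerate}
\medskip\hrule
\end{minipage}
\caption{One round of the algorithm.}\label{fig:outline}
\end{figure}

\paragraph{Organization.}
Theorems~\ref{thm:search} and~\ref{thm:repair} are proved in Sections~\ref{sec:search} and~\ref{sec:repair}. Section~\ref{sec:round} derives Theorems~\ref{thm:transfer} and~\ref{thm:main}, and Section~\ref{sec:equiv} derives Corollary~\ref{cor:equiv}. Section~\ref{sec:remarks} lists open questions. Appendix~\ref{app:vc} contains the deterministic cover oracle used for Theorem~\ref{thm:main}.

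\section{Local search with arbitrary pair weights}\label{sec:search}

A move of the search removes a whole set from the current blocks and makes it a new block. For each optimal cluster $C$, we need to find a move almost as good as inserting $C$, with an error proportional to the share of $C$ in the optimal cost.

\subsection{Localizing an optimal cluster}

As in~\cite{CX}, we average the labels over units. Put $p_{uv}=1$ if $u$ and $v$ lie in one unit, including the case $u=v$. Otherwise let $p_{uv}$ be the fraction of positive pairs between their two units. For a whole set $C$, define
\[
 q(C)=\sum_{u\in C}\sum_{v\in V}\bigl|p_{uv}-\ind[v\in C]\bigr|.
\]
This counts each positive pair leaving $C$ once, and each negative pair between different units of $C$ twice. Hence every optimal partition $\calP^*$ satisfies
\begin{equation}\label{eq:q}
 \sum_{C\in\calP^*}q(C)\le2\OPT .
\end{equation}
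Splitting a unit $B$ off its cluster $C\in\calP^*$ keeps the partition feasible. By optimality, at least half of the pairs between $B$ and $C\setminus B$ are positive. Therefore
\begin{equation}\label{eq:half}
 \sum_{u\in C}p_{uv}\ge|C|/2\qquad(v\in C\in\calP^*).
\end{equation}

\begin{lemma}[Localization]\label{lem:local}
One can list in polynomial time pairs $(A_0,U)$ of whole sets with $A_0\subseteq U$, such that every cluster $C$ of an optimal partition has a listed pair with
\[
 C\subseteq U\qquad\text{and}\qquad\sqrt{|U|\,|A_0\triangle C|^3}\le50\,q(C).
\]
\end{lemma}

\begin{proof}
Let $\deg(u)=\sum_{v}p_{uv}\ge1$ and $N(u)=\{v:p_{uv}\ge1/2\}$. For each $(a_1,\dots,a_4)\in V^4$, define
\[
 \pi_u=1-\prod_{i=1}^4(1-p_{a_iu}),\qquad
 \mu(v)=\sum_{u\in V}\frac{\pi_up_{uv}}{\deg(u)}.
\]
We list the pairs $(A_0,A_0\cup U_0)$, where $A_0$ is empty or one of the sets $N(u)$, and $U_0=\{v:\mu(v)\ge\mu(v_0)\}$ for some quadruple and some $v_0\in V$. There are $O(n^6)$ pairs, and all these sets are whole.

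Fix $C$, and write $s=|C|$ and $d=q(C)/s$. The average of $\deg(u)$ over $C$ is at most $s+d$. Draw $a_1,\dots,a_4$ independently and uniformly from $C$. By~\eqref{eq:half} and the bound $\pi_u\le\sum_ip_{a_iu}$,
\[
 \E\sum_{u\in C}(1-\pi_u)\le\frac s{16},\qquad \E\sum_{u\in V}\pi_u\le4(s+d).
\]
Divide each random sum by its bound and add the two. The result has mean at most $2$, so some quadruple satisfies
\[
 \sum_{u\in C}(1-\pi_u)\le\frac s8,\qquad \sum_{v\in V}\mu(v)=\sum_{u\in V}\pi_u\le8(s+d).
\]
At most $s/8$ vertices of $C$ have $\deg(u)>8(s+d)$. Summing only over the other vertices of $C$ and using~\eqref{eq:half}, we get
\[
 \mu(v)\ge\frac{s/2-s/8-s/8}{8(s+d)}=\frac{s}{32(s+d)}\qquad(v\in C).
\]
Let $v_0$ minimize $\mu$ on $C$. Then $C\subseteq U_0$ and $|U_0|\le256(s+d)^2/s$.

Some $u\in C$ has $\sum_v|p_{uv}-\ind[v\in C]|\le d$, and so $|N(u)\triangle C|\le2d$. Let $A_0$ be whichever of $N(u)$ and $\varnothing$ is closer to $C$. Then $m=|A_0\triangle C|\le\min\{s,2d\}$, and $U=A_0\cup U_0$ has size at most $|U_0|+m\le257(s+d)^2/s$. Since $(s+d)m\le3sd=3q(C)$,
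\[
 |U|m^3\le257\bigl((s+d)m\bigr)^2\le2313\,q(C)^2.\qedhere
\]
\end{proof}

\subsection{Quadratic minimization with a size-dependent error}

The next lemma adapts exhaustive sampling~\cite{AKK} to the error allowed by Lemma~\ref{lem:local}.

\begin{lemma}\label{lem:quad}
Let $U$ be whole, and let $\Phi(z)=\Phi_0+\ell^{\mathsf T}z+\frac12z^{\mathsf T}Qz$ for $z\in\mathbb R^U$. Suppose that $Q$ is symmetric, has entries in $[-1,1]$, and has $Q_{uv}=0$ whenever $u,v$ lie in one unit. For $\varepsilon\in(0,1]$, one can find in deterministic time $2^{O(\varepsilon^{-2})}n^{O(1)}$ a whole set $D'\subseteq U$ such that
\[
 \Phi(\ind_{D'})\le\Phi(\ind_D)+\varepsilon\sqrt{|U|\,|D|^3}\qquad\text{for every whole }D\subseteq U.
\]
\end{lemma}

\begin{proof}
We generate candidate sets, including $\varnothing$, and return the best one. We try every $m\in\{1,\dots,|U|\}$. For the analysis, fix a whole set $D$ of size $m$, and put $K=|U|/m\ge1$. Let $\|e\|_{(m)}$ be the sum of the $m$ largest absolute entries of a vector $e$.

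\emph{From an estimate to a candidate.}
Given $h\in\mathbb Q^U$, minimize
\[
 \widehat\Phi(z)=\Phi_0+\ell^{\mathsf T}z+\tfrac12h^{\mathsf T}z+\tfrac12\|Qz-h\|_{(m)}
\]
over the vectors $z\in[0,1]^U$ that are constant on units and have sum $m$. This is a linear program, because $\|e\|_{(m)}=\min_{t\ge0}\{mt+\sum_v\max(|e_v|-t,0)\}$. Each such $z$ satisfies $|z^{\mathsf T}e|\le\|e\|_{(m)}$ for all $e$, and hence
\[
 \Phi(z)\le\widehat\Phi(z)\le\Phi(z)+\|Qz-h\|_{(m)}.
\]
The function $\Phi$ is affine in the common value of each unit. We can therefore round the minimizer one unit at a time without increasing $\Phi$, no longer insisting on the sum. The resulting candidate $D'$ satisfies
\begin{equation}\label{eq:estimate}
 \Phi(\ind_{D'})\le\Phi(\ind_D)+\|Q\ind_D-h\|_{(m)}.
\end{equation}

\emph{Listing the estimates.}
Let $r_0=\max\{1,4/(\varepsilon^2\sqrt K)\}$. If $m<r_0$, put $\lambda=1$. Otherwise let $\lambda$ be the least of $1,\frac12,\frac14,\dots$ with $\lambda m\ge r_0$. In both cases $r=\lambda m$ lies in $[1,2r_0]$. Let $R\subseteq U$ contain each vertex with probability $\lambda$, with $4$-wise independent choices. As $\lambda\ge1/n$, the polynomials of degree at most three over a field of size $2^{\lceil\log_2 2n\rceil}$ give a sample space of size $O(n^4)$.

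For each $R$ in this space with $|R|\le4Kr$, and each $X\subseteq R$ with $|X|\le4r$, we try $h=\lambda^{-1}Q\ind_X$. The number of sets $X$ for one $R$ is at most
\[
 K^{4r}(1+1/K)^{|R|}\le(\mathrm eK)^{4r}
 \le(\mathrm eK)^8\exp\Bigl(\frac{32\ln(\mathrm eK)}{\varepsilon^2\sqrt K}\Bigr)
 \le(\mathrm en)^8\exp(64\varepsilon^{-2}).
\]

\emph{One estimate is accurate.}
Consider $X=R\cap D$, and put $e=\lambda^{-1}Q\ind_X-Q\ind_D$. If $m<r_0$, then $R=U$, the set $X=D$ is tried, and $e=0$. Otherwise $r\ge r_0$. Each $\lambda e_v$ is a sum of $m$ centered, $4$-wise independent variables whose second and fourth moments are at most $\lambda$. Thus
\[
 \E e_v^4\le\lambda^{-4}(r+3r^2)\le4m^4/r^2 .
\]
By Markov's inequality, each of the three bounds
\[
 |R|\le4Kr,\qquad|X|\le4r,\qquad\|e\|_4^4\le16Km^5/r^2
\]
fails with probability at most $1/4$. So some $R$ satisfies all of them. For this $R$, H\"older's inequality gives
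\[
 \|e\|_{(m)}\le m^{3/4}\|e\|_4\le\frac{2K^{1/4}m^2}{\sqrt r}\le\varepsilon\sqrt K\,m^2=\varepsilon\sqrt{|U|m^3}.
\]
The lemma now follows from~\eqref{eq:estimate}.
\end{proof}

\subsection{Analysis of the search}

\searchresult*
\begin{proof}
Let $w(\calP)$ be the total weight of the pairs joined by $\calP$. Start from the partition into units. Inserting a whole set $A$ changes $w(\calP)$ by
\begin{equation}\label{eq:delta}
 \Delta(A)=\sum_{uv\in\binom A2}w_{uv}-\sum_{\substack{uv:\,u\sim_{\calP}v\\ \{u,v\}\cap A\ne\varnothing}}w_{uv}.
\end{equation}
Write $a=\ind_A$ and $k_{uv}=\ind[u\sim_{\calP}v]$. A pair inside a unit contributes zero. Any other pair contributes $w_{uv}\bigl((1+k_{uv})a_ua_v-k_{uv}(a_u+a_v)\bigr)$.

Let $(A_0,U)$ be a pair listed by Lemma~\ref{lem:local}. For $A=A_0\triangle D$ with $D\subseteq U$ and $z=\ind_D$, each $a_u$ equals $z_u$, $1-z_u$, or $0$. Hence $\frac12\Delta(A_0\triangle D)$ is a function of $z$ of the form required by Lemma~\ref{lem:quad}. Apply that lemma with accuracy $\varepsilon/400$ to every listed pair, and let $A$ be the best of the sets $A_0\triangle D'$ obtained. By Lemma~\ref{lem:local}, every optimal cluster $C$ satisfies
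\[
 \Delta(A)\le\Delta(C)+\varepsilon q(C)/4 .
\]
If $\Delta(A)\le-\varepsilon/(2n)$, insert $A$ and repeat; otherwise stop. Since $|w(\calP)|\le n^2/2$, there are at most $2n^3/\varepsilon$ insertions.

Let $\calP^*$ be optimal, with vector $x^*$. At termination, \eqref{eq:q} and $\OPT\ge1$ give
\[
 \sum_{C\in\calP^*}\Delta(C)\ge-\frac\varepsilon2-\frac\varepsilon2\OPT\ge-\varepsilon\OPT .
\]
A pair $uv$ is contained in $1-x^*_{uv}$ clusters of $\calP^*$ and meets $1+x^*_{uv}$ of them. Substituting~\eqref{eq:delta} therefore yields~\eqref{eq:search}.
\end{proof}

\section{Repulsion and vertex covers}\label{sec:repair}

Throughout this section, $x$ is a feasible metric.

\subsection{Repulsion with a general potential}

The following lemma is the Repulsion argument of Cao and Xu~\cite{CX}. They give it for two particular radii and potentials, so we repeat the proof in the generality that we need.

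\begin{lemma}[Repulsion]\label{lem:repulsion}
Let $0<\rho\le1$. Let $f\colon[0,1]\to[-1,1]$ be polynomial-time computable, vanish on $[\rho,1]$, and satisfy $f(s)+f(t)\le0$ whenever $s,t<\rho\le s+t$. Given a whole set $D$ with any labeling of its pairs, put $\phi_{uv}=1-f(x_{uv})$ for positive pairs and $\phi_{uv}=\ind[x_{uv}<\rho]$ for negative pairs. One can find in polynomial time a partition $\calQ$ of $D$ into whole sets of diameter less than $\rho$ whose cost is at most $\sum_{uv\in\binom D2}\phi_{uv}$. In particular, labeling all pairs positive gives
\[
 \join(\calQ)\ge\sum_{uv\in\binom D2}f(x_{uv}).
\]
\end{lemma}

\begin{proof}
Say that a pair is short if $x_{uv}<\rho$. Let $h_{uv}$ be the cost of separating $uv$, minus $\phi_{uv}$. Then $h_{uv}\le f(x_{uv})$ for short pairs, and $h_{uv}=0$ for all others.

We use induction on $|D|$. If all pairs are short, output $D$; each pair then costs at most $\phi_{uv}$. Otherwise consider the whole sets $B_a=\{u\in D:x_{au}<\rho\}$ for $a\in D$, and the sum
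\[
 \sum_{a\in D}\ \sum_{u\in B_a,\,v\in D\setminus B_a}h_{uv}.
\]
Only the triples $(a,u,v)$ with $au$ and $uv$ short and $av$ not short contribute. The reversed triple $(v,u,a)$ is of the same kind. The two together contribute at most $f(x_{uv})+f(x_{au})\le0$, since $x_{au}+x_{uv}\ge x_{av}\ge\rho$. So the sum is nonpositive.

The inner sum is empty when $B_a=D$. Hence some $B_a\ne D$ has a nonpositive inner sum. The potentials of the pairs between $B_a$ and $D\setminus B_a$ then pay for separating them, and we recurse on both sets.
\end{proof}

Sets of diameter less than one are conflict-free. We use the lemma with two functions:
\[
 f_0(t)=\begin{cases}1,&t<1/12,\\-1,&1/12\le t<1/6,\\0,&t\ge1/6,\end{cases}
 \qquad
 f_1(t)=\max\Bigl\{-1,\min\Bigl\{1,\frac{3-\eta}{1-7\eta}(1-2t)\Bigr\}\Bigr\}.
\]
The function $f_0$ meets the hypotheses for $\rho=1/6$, because $s+t\ge1/6$ forces $\max\{s,t\}\ge1/12$. The function $f_1$ is nonincreasing and satisfies $f_1(1-t)=-f_1(t)$. It meets the hypotheses for $\rho=1$ once its value at $1$ is raised to $0$. The lower bound on $\join(\calQ)$ therefore also holds for $f_1$ itself.

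\subsection{Large conflict-free sets}

Put $\gamma(t)=\max\{0,1-(2-\delta)t\}$ for $t\le2/3$, and $\gamma(t)=0$ for $t>2/3$. For a vertex $a$ and a set $S$, let $\Gamma_S(a)=\sum_{v\in S}\gamma(x_{av})$.

\begin{lemma}\label{lem:oracle}
Given $a\in V$ and a whole set $S$, one oracle call yields either a cut for $x$ or a whole conflict-free set $J\subseteq\{v\in S:x_{av}\le2/3\}$ with $|J|\ge\Gamma_S(a)$.
\end{lemma}

\begin{proof}
The set $S'=\{v\in S:\gamma(x_{av})>0\}$ is whole. Call the oracle on the subgraph of $G_H$ induced by the units in $S'$. Delete the units of the returned cover from $S'$ to obtain $J$.

Let $y$ be the vector of any feasible partition. The units of $S'$ outside the cluster of $a$ cover all cannot-links in $S'$. Hence
\[
 |S'\setminus J|\le(2-\delta)\sum_{v\in S'}y_{av}.
\]
If this inequality fails for $y=x$, it is a cut. If it holds, then $|J|\ge\Gamma_S(a)$.
\end{proof}

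Repeatedly removing a large cluster, as in the greedy clique partition of~\cite{DJLLP}, gives the following bound.

\begin{lemma}\label{lem:greedy}
Given a whole set $R$, at most $|R|$ oracle calls yield either a cut for $x$ or a partition $\calQ$ of $R$ into whole conflict-free sets with $2\join(\calQ)\ge\sum_{uv\in\binom R2}\gamma(x_{uv})$.
\end{lemma}

\begin{proof}
Let $S$ be the set of remaining vertices, and let $a\in S$ maximize $\Gamma_S(a)$. Unless it finds a cut, Lemma~\ref{lem:oracle} gives a set $J$ with $|J|\ge\Gamma_S(a)\ge\gamma(0)=1$. Output $J$ and continue with $S\setminus J$. The sum of $\gamma(x_{uv})$ over the remaining pairs drops by at most
\[
 \sum_{u\in J}\bigl(\Gamma_S(u)-1\bigr)\le|J|(|J|-1)=2\binom{|J|}2.\qedhere
\]
\end{proof}

\subsection{Partitioning a group}

\repairresult*
\begin{proof}
We build four partitions of $D$ and return one that joins the most pairs. If Lemma~\ref{lem:oracle} or~\ref{lem:greedy} produces a cut, we return it instead. Sums over pairs range over $\binom D2$ unless stated otherwise.

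\emph{Repulsion with radius one.}
Lemma~\ref{lem:repulsion} gives a partition $\calQ_1$ with $\join(\calQ_1)\ge\sum f_1(x_{uv})$.

\emph{Cores.}
With radius $1/6$, the same lemma gives a partition $\calA=\{A_1,A_2,\dots\}$ with $\join(\calA)\ge\sum f_0(x_{uv})$. Call its blocks cores. Order them so that their sizes satisfy $s_1\ge s_2\ge\cdots$, and pad the list with empty sets. Put
\[
 R=D\setminus A_1,\qquad Z=\sum_{i\ge2}\binom{s_i}2=\join(\calA)-\binom{s_1}2 .
\]
Thus $Z$ is the number of pairs lost if all cores but the largest are broken up.

\emph{Merging cores in pairs.}
Form $\calQ_2$ from $\calA$ by merging $A_{2j-1}$ with $A_{2j}$ for each $j$ such that their union is conflict-free. If the union contains a cannot-link, the triangle inequality puts every pair between the two cores at distance more than $1-2\cdot\frac16=\frac23$. Moreover,
\[
 \sum_js_{2j-1}s_{2j}\ge\sum_js_{2j}^2\ge\frac12\sum_{i\ge2}s_i^2\ge Z .
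\]
Consequently,
\begin{equation}\label{eq:Q2}
 \join(\calQ_2)\ge\join(\calA)+Z-\sum\ind[x_{uv}>2/3].
\end{equation}

\emph{Extending the largest core.}
Let $a\in A_1$ maximize $\Gamma_R(a)$, and apply Lemma~\ref{lem:oracle} to $a$ and $R$ to obtain $J$. All distances between $A_1$ and $J$ are less than $\frac16+\frac23<1$, so $A_1\cup J$ is conflict-free. Let $\calQ_3$ consist of $A_1\cup J$ and the remaining units. Then
\begin{equation}\label{eq:Q3}
 \join(\calQ_3)\ge\binom{s_1}2+s_1|J|\ge\join(\calA)-Z+\sum_{u\in A_1,\,v\in R}\gamma(x_{uv}).
\end{equation}

\emph{Repartitioning the other cores.}
Let $\calQ_4$ consist of $A_1$ and the partition of $R$ from Lemma~\ref{lem:greedy}. Then
\begin{equation}\label{eq:Q4}
 \join(\calQ_4)\ge\join(\calA)-Z+\frac12\sum_{uv\in\binom R2}\gamma(x_{uv}).
\end{equation}

\emph{Averaging.}
Add~\eqref{eq:Q2}, \eqref{eq:Q3}, and~\eqref{eq:Q4} with multipliers $3$, $1$, and $2$. The terms in $Z$ cancel. Every pair not inside $A_1$ receives $\gamma(x_{uv})\ge0$, and this includes all pairs at distance at least $1/6$. The best partition $\calQ$ of the four therefore satisfies
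\[
 (1-\eta)\join(\calQ)\ge(1-7\eta)\join(\calQ_1)+\eta\bigl(3\join(\calQ_2)+\join(\calQ_3)+2\join(\calQ_4)\bigr)\ge\sum\Psi(x_{uv}),
\]
where
\[
 \Psi(t)=(1-7\eta)f_1(t)+\eta\bigl(6f_0(t)-3\cdot\ind[t>2/3]+\gamma(t)\ind[t\ge1/6]\bigr).
\]

It remains to check that $\Psi\ge\psi$. For $t<1/6$ we have $f_1(t)=1$. So $\Psi=1-\eta$ on $[0,1/12)$ and $\Psi=1-13\eta$ on $[1/12,1/6)$. Now let $1/6\le t\le2/3$. If $f_1(t)=1$, then $\Psi(t)\ge1-7\eta$. Otherwise
\[
 \Psi(t)\ge(3-\eta)(1-2t)+\eta(1-2t+\delta t)=3-6t+\eta\delta t .
\]
Finally, $\Psi(t)\ge-(1-7\eta)-3\eta\ge-1$ for $t>2/3$.
\end{proof}

\section{Rounding and the clustering cost}\label{sec:round}

\subsection{Constructing a partition or a cut}

The analysis will charge a positive and a negative pair at distance $t$, respectively,
\[
 F^+(t)=1-\eta f_0(t)-\kappa(t)\psi(t),\qquad
 F^-(t)=\eta\ind[t<1/6]+\kappa(t)\bigl(2-\psi(t)\bigr).
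\]

\begin{lemma}\label{lem:charges}
For all $t\in[0,1]$, we have $F^+(t)\le(2-10^{-4}\delta)\,t$ and $F^-(t)\le1.9\,(1-t)$.
\end{lemma}

\begin{proof}
Note that $1-\kappa(t)=2t/(1+t)$ and $\eta/5=10^{-4}$. Following~\eqref{eq:psi}, there are four cases.
\begin{enumerate}[label=(\alph*)]
\item If $t<1/12$, then $F^+(t)=(1-\eta)(1-\kappa(t))\le(2-2\eta)t$.
\item If $1/12\le t\le2/3$ and $\psi(t)=1-13\eta$, then
\[
 F^+(t)\le\frac{2t}{1+t}+14\eta\le\Bigl(\frac{24}{13}+168\eta\Bigr)t\le1.94\,t .
\]
\item If $1/12\le t\le2/3$ and $\psi(t)=3-6t+\eta\delta t$, then $\psi(t)<1$ forces $t>1/3$. Hence $f_0(t)=0$. Using $\kappa(t)\ge1/5$, we get
\[
 F^+(t)=2t-\frac{2(1-2t)^2}{1+t}-\kappa(t)\eta\delta t\le\Bigl(2-\frac{\eta\delta}5\Bigr)t .
\]
\item If $t>2/3$, then $F^+(t)=2/(1+t)\le6/5\le1.8\,t$.
\end{enumerate}
For $F^-$, consider the ratio $(2-\psi(t))/(1+t)$. It is at most $1+13\eta$ in cases (a) and (b), at most $(6t-1)/(1+t)\le1.8$ in case (c), and equal to $3/(1+t)\le1.8$ in case (d). Also $\eta\ind[t<1/6]\le\frac65\eta(1-t)$. Thus $F^-(t)\le1.9\,(1-t)$.
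\end{proof}

\begin{lemma}[One round]\label{lem:round}
Suppose that $T=\OPT\ge1$. Given $T$ and $x\in\mathbb Q^{\binom V2}$, one can find, with $2^{O(\varepsilon^{-2})}n^{O(1)}$ steps and oracle calls, either a cut for $x$ or a feasible partition of cost at most $(2-10^{-4}\delta+\varepsilon)T$. The encoding length of the cut is polynomial in that of the input.
\end{lemma}

\begin{proof}
If $x$ is not a feasible metric with $L(x)\le T$, a violated constraint is a cut. Otherwise put
\[
 c_{uv}=2\cdot\ind[uv\in E^-]-\psi(x_{uv})\in[-1,3],\qquad w_{uv}=\frac{c_{uv}}{3(1+x_{uv})}.
\]
Apply Theorem~\ref{thm:search} with accuracy $\varepsilon/3$ to obtain $\calP$. With $w$ and $\calP$ fixed and $\OPT=T$ known, \eqref{eq:search} is an explicit linear inequality in $x^*$. If $x$ violates it, return it. Otherwise, multiplying it by three gives
\begin{equation}\label{eq:groups}
 \sum_{uv:\,u\sim_{\calP}v}c_{uv}\le\sum_{uv}c_{uv}\kappa(x_{uv})+\varepsilon T .
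\end{equation}

Apply Theorem~\ref{thm:repair} to every block of $\calP$. Unless it finds a cut, the resulting blocks form a feasible partition $\calQ$ that refines $\calP$. Its cost is
\[
 \cost(\calQ)=|E^+|-\join(\calQ)+2\,|\{uv\in E^-:u\sim_{\calQ}v\}|.
\]
Each negative pair joined by $\calQ$ is also joined by $\calP$. Theorem~\ref{thm:repair} therefore gives
\begin{equation}\label{eq:costQ}
 (1-\eta)\cost(\calQ)\le(1-\eta)|E^+|+\sum_{uv:\,u\sim_{\calP}v}c_{uv}.
\end{equation}

Next apply Lemma~\ref{lem:repulsion} to $V$ with the input labels, $\rho=1/6$, and $f=f_0$. This gives a feasible partition $\calQ_0$ with
\begin{equation}\label{eq:costQ0}
 \cost(\calQ_0)\le\sum_{uv\in E^+}\bigl(1-f_0(x_{uv})\bigr)+\sum_{uv\in E^-}\ind[x_{uv}<1/6].
\end{equation}
By~\eqref{eq:groups}--\eqref{eq:costQ0} and Lemma~\ref{lem:charges}, the cheaper of $\calQ$ and $\calQ_0$ costs at most
\begin{align*}
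 (1-\eta)\cost(\calQ)+\eta\cost(\calQ_0)
 &\le\sum_{uv\in E^+}F^+(x_{uv})+\sum_{uv\in E^-}F^-(x_{uv})+\varepsilon T\\
 &\le(2-10^{-4}\delta)L(x)+\varepsilon T .
\end{align*}
Since $L(x)\le T$, the cost bound follows. Each possible cut is given by an explicit formula in $x$, $T$, $\delta$, and $\varepsilon$, so it has polynomial encoding length.
\end{proof}

\subsection{Proof of the main theorem}

We use the ellipsoid method in the following form~\cite[Theorem~6.4.1]{GLS}. Let $P\subseteq\mathbb R^N$ be a polyhedron defined by inequalities of encoding length at most $\varphi$, and given by a strong separation oracle. Then one can find a point of $P$, or decide that $P$ is empty, in oracle-polynomial time in $N$ and $\varphi$.

\transferresult*
\begin{proof}
A partition of cost zero can only consist of the components of $(V,E^+)$. We test this partition first, and may then assume that $\OPT\ge1$.

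For each $T\in\{1,\dots,\binom n2\}$, run the ellipsoid method in dimension $N=\binom n2$, with $\varphi=O(N)$ large enough to describe any single point of $\{0,1\}^N$. Answer each query by the procedure of Lemma~\ref{lem:round}, and end the run as soon as the procedure returns a partition. If the method outputs a point, apply the procedure to that point as well. Abort any run that exceeds the polynomial bound of the method. Every partition found is feasible, whatever the value of $T$. We return the cheapest.

Consider the run with $T=\OPT$, and let $x^*$ be the vector of an optimal partition. Until a partition is returned, every answer is a correct separation answer for $P=\{x^*\}$. So either a partition is returned during the run, or the method outputs $x^*$. No cut exists for $x^*$, so in the second case the last application of the procedure returns a partition. In both cases Lemma~\ref{lem:round} bounds its cost.
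\end{proof}

For the oracle we use a deterministic and weighted form of Karakostas's theorem~\cite{Kar}, proved in Appendix~\ref{app:vc}. For an integer $h\ge2$, write
\[
 \theta(h)=2^{-17}\big/\bigl\lceil\sqrt{\log_2h}\,\bigr\rceil .
\]

\begin{restatable}{theorem}{coverresult}\label{thm:vc}
On graphs with at most $h$ nodes and positive integer weights, vertex cover has a deterministic $(2-\theta(h))$-approximation whose running time is polynomial in $h$ and the input length.
\end{restatable}

\mainresult*
\begin{proof}
The conflict graph has at most $h=2|H|+2$ nodes. Theorem~\ref{thm:vc} provides a polynomial-time $(2-\delta)$-cover oracle with $\delta=\theta(h)$. Apply Theorem~\ref{thm:transfer} with $\varepsilon=\delta/20000$. The ratio is $2-\theta(h)/20000$. Since $\varepsilon^{-2}=O(\log h)$ and $h\le n^2+2$, the running time is $n^{O(1)}$.
\end{proof}

\section{Equivalence with vertex cover}\label{sec:equiv}

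The reduction from vertex cover below is that of~\cite{Adr,AKV,CX}, with must-links added to represent weights.

\equivalenceresult*
\begin{proof}
\emph{From vertex cover algorithms to clustering algorithms.}
For (ii), use the assumed algorithm as the oracle in Theorem~\ref{thm:transfer}, with constant $\delta$ and $\varepsilon=\delta/20000$.

For (i), we build an oracle as follows. Replace each node of the queried subgraph by the vertices of its unit, and each edge by a complete bipartite graph. Pad with isolated vertices to size $n$. For every original edge, a cover of this graph contains one of the two units entirely. So the units contained in a cover form a cover of the queried subgraph of no larger weight, and the two optima agree. This gives a $(2-\delta(n))$-cover oracle. If $\delta(n)\ge\theta(2|H|+2)$, apply Theorem~\ref{thm:transfer} with $\varepsilon=\delta(n)/20000$; this takes polynomial time. Otherwise the algorithm of Theorem~\ref{thm:main} already has the required ratio.

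\emph{From clustering algorithms to vertex cover algorithms.}
Let $G$ be a graph with at least one edge and with positive integer weights of total $N$. Let $\tau\ge1$ be its minimum cover weight. Create one unit per node, of size equal to its weight, and an extra unit $U$ of size $t=N^3-N$. Label all pairs positive, and put cannot-links between the units of adjacent nodes. This instance has $N^3$ vertices, and its conflict graph is $G$ without its isolated nodes.

Clustering $U$ with the complement of a minimum cover, and leaving each other unit alone, shows that $\OPT\le t\tau+\binom N2$. In any feasible partition $\calP$, the units separated from $U$ form a cover of weight at most $\cost(\calP)/t$. A partition of ratio $\alpha\le2$ thus gives a cover of weight at most
\[
 \alpha\tau+N(N-1)/t\le(\alpha+1/N)\tau .
\]
With all weights equal to one, this proves the converse in (i). For (ii), let $\alpha<2$ be constant. Solve the instances with $N<2/(2-\alpha)$ exactly; on the others the ratio is at most $1+\alpha/2<2$.
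\end{proof}

Weighted vertex cover is solvable in polynomial time on perfect graphs~\cite{GLS}. It has ratio $2-2/k$ on graphs given with a proper $k$-coloring, for $k\ge2$~\cite{Hoc}. Planar and bounded-degree graphs can be colored greedily with a constant number of colors. This gives the examples in the introduction.

\section{Concluding remarks}\label{sec:remarks}

We have not optimized the constant $10^{-4}$ in Theorem~\ref{thm:transfer}. It remains open whether a ratio $2-\delta$ for vertex cover, with $\delta$ small, gives the same ratio for constrained correlation clustering.

The polynomial in Theorem~\ref{thm:main} has a very large degree, so the algorithm is not practical. The cause is the factor $2^{O(\varepsilon^{-2})}$ in Lemma~\ref{lem:quad}, where $\varepsilon$ is a small multiple of $1/\sqrt{\log n}$. That lemma allows arbitrary bounded weights, whereas the weights in Lemma~\ref{lem:round} are determined by the labels and a metric. Using this structure might give a running time polynomial in $1/\varepsilon$.

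\appendix

\section{A deterministic cover oracle: Theorem~\ref{thm:vc}}\label{app:vc}

The ideas in this appendix are known; we give a proof to obtain the exact statement used above. The relaxation and the thresholds follow Karakostas~\cite{Kar}, who relies on the structure theorem of Arora, Rao, and Vazirani~\cite{ARV} as sharpened by Lee~\cite{Lee}. We analyze it through expected maxima, as in the notes of Rothvoss~\cite{Rot} and of Barak and Steurer~\cite{BS}. Weights are handled by the edge packings of Bar-Yehuda and Even~\cite{BE}. Dimension reduction followed by an enumeration of directions is used to derandomize Min UnCut in~\cite[Appendix~B]{MLA}.

We need two standard facts.
\begin{itemize}
\item Given $N\ge2$ rational vectors, one can compute deterministically in polynomial time a linear map into dimension $O(\log N)$ that multiplies each of their squared norms by a factor in $[1,3/2]$~\cite{EIO,Siv}.
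\item Let $g$ be uniform in $\{\pm1\}^d$, and let $Y(g)=\max_{j\le h}\langle g,b_j\rangle$, where all $\|b_j\|^2\le\sigma^2$. Then
\begin{equation}\label{eq:max}
 \E Y\le\sqrt{2\sigma^2\ln h},\qquad\operatorname{Var}Y\le2\sigma^2 .
\end{equation}
The first bound is the sub-Gaussian maximal inequality. The second follows from the Efron--Stein inequality $\operatorname{Var}Y\le\sum_t\E(Y-Y_t')_+^2$, where $Y'_t$ has coordinate $t$ resampled: if $b$ attains the maximum at $g$, then $Y-Y'_t\le|b(t)|\,|g_t-g'_t|$. See~\cite[Chapters~2 and~3]{BLM}.
\end{itemize}

\coverresult*
\begin{proof}
Let $G$ be the graph, $\omega$ its weights, and $\tau$ its minimum cover weight. We may assume that $G$ has an edge, so $\tau\ge1$. Put $k^*=\lceil\sqrt{\log_2h}\rceil$ and $\theta=2^{-17}/k^*$.

\emph{The relaxation.}
Minimize $\sum_i\omega_iz_i$ over numbers $z_i\in[0,2]$ and unit vectors $v_i$, subject to
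\begin{align*}
 \|v_i+v_j\|^2&\le4(z_i+z_j-1)&&(ij\in E(G)),\\
 \|a-c\|^2&\le\|a-b\|^2+\|b-c\|^2&&(a,b,c\in\{\pm v_i:i\in V(G)\}).
\end{align*}
A cover gives a solution with $z$ its indicator and $v_i=2z_i-1\in\mathbb R$. The constraints of the second kind hold automatically when an index is repeated. All others are strict at $z=\ind$ with orthonormal vectors. So, in terms of $z$ and the off-diagonal Gram entries, the feasible region is bounded and contains a known ball of inverse-polynomial radius. The ellipsoid method~\cite{GLS}, followed by a slight contraction toward the center of that ball, gives a rational feasible solution of value at most $\tau+\theta\le(1+\theta)\tau$.

Let $W=\{i:|z_i-1/2|\le\theta\}$. We will find an independent set $J\subseteq W$ with $\omega(J)\ge\omega(W)/32$; this is trivial if $W$ is empty. Every edge has $z_i+z_j\ge1$, so $\{i:z_i>1/2+\theta\}\cup(W\setminus J)$ is a cover. As $\theta\le1/126$, its weight is at most
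\[
 \frac2{1+2\theta}\sum_{i\notin W}\omega_iz_i+\frac{31}{32}\cdot\frac2{1-2\theta}\sum_{i\in W}\omega_iz_i
 \le\frac{2(1+\theta)}{1+2\theta}\,\tau\le(2-\theta)\tau .
\]

\emph{Reducing the dimension.}
Compute an exact $LDL^{\mathsf T}$ factorization of the Gram matrix, and replace the square roots of the diagonal entries by rational upper bounds within one percent. Then apply the first fact to the resulting vectors and their sums and differences. We obtain rational vectors $u_i\in\mathbb R^d$, with $d=O(\log h)$, such that
\[
 \|u_i\|\ge1,\qquad\|u_i\pm u_j\|^2\le2\|v_i\pm v_j\|^2\qquad\text{for all }i,j .
\]
Each edge $ij$ of $G[W]$ has $\|v_i+v_j\|^2\le8\theta$. Let $N_k(i)$ be the set of endpoints of walks of length exactly $k$ from $i$ in $G[W]$. The constraints of the second kind, applied along a walk with alternating signs, give
\begin{equation}\label{eq:walk}
 \|(-1)^ku_j-u_i\|^2\le16k\theta\qquad(j\in N_k(i)).
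\end{equation}

\emph{The candidates.}
For each of the $h^{O(1)}$ vectors $g\in\{\pm1\}^d$, let $S_g=\{i\in W:\langle g,u_i\rangle\ge1/2\}$. Start with all edge values $y^g_{ij}=0$, and define the load of $i$ as $l_i(g)=\sum_jy^g_{ij}$. For each edge of $G[S_g]$ in turn, raise its value until the load of an endpoint equals its weight. The set $J_g=\{i\in S_g:l_i(g)<\omega_i\}$ is independent, and $\omega(J_g)\ge\omega(S_g)-\sum_il_i(g)$. Let $J$ be the heaviest of these sets.

\emph{One candidate is heavy.}
Suppose that $\omega(J_g)<\omega(W)/32$ for all $g$, and let $g$ be uniformly random. We have $\E\langle g,u_i\rangle^4\le3\|u_i\|^4$, so the Paley--Zygmund inequality and symmetry give $\Prob[i\in S_g]\ge3/32$ for $i\in W$. Hence
\[
 \Lambda:=\sum_i\E\,l_i(g)\ge\omega(W)/16>0 .
\]
Only the non-isolated nodes of $G[W]$ carry load, and from now on $i$ ranges over these nodes. For $0\le k\le k^*$, put
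\[
 Y_k(i,g)=\max_{j\in N_k(i)}\langle g,(-1)^ku_j-u_i\rangle,\qquad
 m_k=\sum_i\E\,l_i(g)\cdot\E\,Y_k(i,g).
\]
Then $m_0=0$. By~\eqref{eq:max}, \eqref{eq:walk}, and $32k\theta\le2^{-12}$, each $Y_k(i,\cdot)$ has mean at most $\sqrt{\ln h}/64$ and standard deviation at most $1/64$. In particular, $m_{k^*}\le\Lambda\sqrt{\ln h}/64$. Since $0\le l_i(g)\le\omega_i$, we also have, for either sign,
\begin{equation}\label{eq:decouple}
 \Bigl|\E\sum_il_i(g)Y_k(i,\pm g)-m_k\Bigr|\le\frac{\omega(W)}{64}\le\frac\Lambda4 .
\end{equation}

Let $k<k^*$. If $y^g_{ij}>0$, then $N_k(j)\subseteq N_{k+1}(i)$ and $i,j\in S_g$. Therefore
\[
 Y_{k+1}(i,-g)\ge Y_k(j,g)+\langle g,u_i+u_j\rangle\ge Y_k(j,g)+1 .
\]
Multiply by $y^g_{ij}$ and sum over ordered pairs $(i,j)$ to get
\[
 \sum_il_i(g)Y_{k+1}(i,-g)\ge\sum_il_i(g)Y_k(i,g)+\sum_il_i(g).
\]
Taking expectations and using~\eqref{eq:decouple} on both sides gives $m_{k+1}\ge m_k+\Lambda/2$. Thus $m_{k^*}\ge k^*\Lambda/2>\Lambda\sqrt{\ln h}/64$, a contradiction.
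\end{proof}

\end{document}
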